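# A short proof of the Argyros–Khattri error analysis for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semi-local convergence theorem of Argyros and Khattri for Newton's method in Banach spaces. The theorem assumes a $\gamma$-Lipschitz condition, a center $\gamma_0$-Lipschitz condition and a scalar smallness criterion. We bound the majorizing sequence by one invariant inequality and obtain every residual estimate from one elementary integral. The error bounds are exactly the original ones. The original criterion, which involves the smallest zero of a polynomial of degree six and a numerically computed constant, is replaced by an inequality that it implies and that can be checked at a single trial radius.

**Mathematics Subject Classification (2020):** 65J15, 47J25, 49M15.

**Keywords:** Newton's method, Banach space, semi-local convergence, $\gamma$-condition, center-Lipschitz condition, majorizing sequence.

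## 1. Introduction

Throughout, $\mathbf X$ and $\mathbf Y$ are Banach spaces and $\mathbb L(\mathbf X,\mathbf Y)$ is the space of bounded linear maps between them. We write $U(x,r)$ for the open ball of radius $r$ about $x$ and $\overline U(x,r)$ for the closed one. Given a Fréchet-differentiable map $F$ from a subset of $\mathbf X$ to $\mathbf Y$, we study the solution of

$$F(x)=0 \tag{1.1}$$

by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad n=0,1,2,\dots \tag{1.2}$$

A semi-local theorem deduces the convergence of (1.2) from data near $x_0$. The model result is Kantorovich's theorem [9]. Smale [13] gave a criterion for analytic maps, and Wang [14] extended it to maps satisfying the $\gamma$-condition. Refinements of this theory, notably through a second constant $\gamma_0$ attached to the center $x_0$, appear in [1, 2, 3, 4, 10]. Our subject is the main theorem of Argyros and Khattri [4].

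Let $\beta,\gamma_0,\gamma>0$. The conditions on $F$ are

$$F'(x_0)^{-1}\in\mathbb L(\mathbf Y,\mathbf X),\qquad \|F'(x_0)^{-1}F(x_0)\|\le\beta, \tag{1.3}$$

and, for all $x,y\in\overline U(x_0,r)$,

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\frac{2\gamma}{(1-\gamma r)^3}\,\|x-y\|, \tag{1.4}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\frac{\gamma_0(2-\gamma_0r)}{(1-\gamma_0r)^2}\,\|x-x_0\|. \tag{1.5}$$

Put

$$h(t)=2-\frac1{(1-\gamma_0t)^2},\qquad r_0=\Big(1-\frac1{\sqrt2}\Big)\frac1{\gamma_0},\qquad \bar r=\min\Big\{r_0,\frac1\gamma\Big\}.$$

The function $h$ decreases from $1$ to $0$ on $[0,r_0]$. With the convention that $\gamma_n=\gamma$ for $n\ge1$, the majorizing sequence $\{s_n\}$ of [4, (2.10) and (2.19)] is given by $s_0=0$, $d_0=\beta$ and

$$s_{n+1}=s_n+d_n,\qquad d_{n+1}=\frac{\gamma_nd_n^2}{h(s_{n+1})(1-\gamma_ns_{n+1})(1-\gamma_ns_n)^2},\qquad n\ge0. \tag{1.6}$$

**Theorem 1.1.** [4, Theorem 2.9] *Let $0<\gamma_0\le\gamma$, and let $F:\overline U(x_0,R)\to\mathbf Y$ be continuously Fréchet-differentiable. Assume that*

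*(a) condition (1.3) holds;*

*(b) conditions (1.4) and (1.5) hold for $0<r<\bar r$;*

*(c) $U(x_0,r_0)\subseteq\overline U(x_0,R)$;*

*(d) $\beta<b:=\min\{1/\gamma,\ 0.25331131/\gamma_0\}$, and the smallest zero $\rho$ in $(\beta,1/\gamma_0)$ of*

$$\Psi(t)=\gamma\beta(t-\beta)(1-\gamma_0t)^2-(t-s_2)\big[2(1-\gamma_0t)^2-1\big](1-\gamma t)^3$$

*satisfies $s_2\le\rho<b$.*

*Then $\{s_n\}$ increases to a limit $s^\star\le\rho$. The iterates (1.2) exist, lie in $\overline U(x_0,s^\star)$ and converge to a point $x^\star$, which is the only solution of (1.1) in that ball. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le s_{n+1}-s_n,\qquad \|x_n-x^\star\|\le s^\star-s_n. \tag{1.7}$$

The statement of [4, Lemma 2.8] prints $\gamma_0>\gamma$, whereas its proof uses $\gamma_0<\gamma$. Remark 2.4(a) shows that the theorem holds under either reading.

Short proofs of Kantorovich's theorem are due to Ortega [11], Ferreira and Svaiter [8], and Argyros and Ren [5]. They concern constant Lipschitz bounds. Under the $\gamma$-condition, the majorant principle [7, 14, 15] compares (1.2) with Newton's method for $\varphi(t)=\beta-t+\gamma t^2/(1-\gamma t)$, and uses a zero of $\varphi$ to bound the iterates. That route is unavailable here, because $\varphi$ need not have a zero (Example 3.2). Dubin [6] works with a center condition alone and obtains a different majorizing sequence. The only proof of Theorem 1.1 that we know is the one in [4]. We have not been able to examine the proofs of the related results in [1, 2, 3, 10].

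Our proof rests on two observations.

1. For a suitable $\delta<1$, each iteration after the first multiplies the step $d_n$ by at most $\delta$ and the gap $\rho-s_n$ by at least $\delta$. The steps therefore never close the gap.
2. If the segment from $x_n$ to $x_{n+1}$ is traversed during the time interval $[s_n,s_{n+1}]$, then at time $t$ it lies in $\overline U(x_0,t)$. One integration in $t$ then produces (1.6), including its exceptional first step.

The tools are classical. Majorizing sequences go back to Kantorovich and Ortega [9, 11]. Induction on the distance from $x_0$ together with the residual is used in [7, 8]. The subdivision argument for (2.7) is the idea behind a lemma of Zabrejko and Nguen [15], and we carry it out in full. The invariant (2.4) is the one familiar from the local contraction principle; compare also the first integrals of [12, Section 12.5] and [6]. Our contribution is to combine these tools so that the auxiliary constructions of [4], listed in Remark 2.5, become unnecessary.

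Section 2 gives the proof, and Section 3 illustrates the resulting criterion.

## 2. Semi-local convergence of Newton's method

Apart from elementary calculus in Banach spaces, we use only the Banach lemma [9], which follows from the Neumann series.

**Lemma 2.1.** *If $A\in\mathbb L(\mathbf X,\mathbf X)$ and $\|A-I\|\le1-c$ with $c>0$, then $A$ is invertible and $\|A^{-1}\|\le1/c$.*

We begin with the majorizing sequence.

**Lemma 2.2.** *Let $0<\gamma_0\le\gamma$ and $0<\beta<\rho<\bar r$. Put*

$$\delta=\frac{\gamma\beta}{h(\rho)(1-\gamma\rho)^3}, \tag{2.1}$$

*and assume that*

$$d_1=\frac{\gamma_0\beta^2}{h(\beta)(1-\gamma_0\beta)}\le(1-\delta)(\rho-\beta). \tag{2.2}$$

*Then $\{s_n\}$ is well defined and increases strictly to a limit $s^\star\le\rho$.*

*Proof.* Since $d_1>0$, condition (2.2) forces $\delta<1$. The functions $h(t)$ and $1-\gamma_nt$ are positive and decreasing on $[0,\rho]$, and $\gamma_n\le\gamma$. Hence (1.6) gives

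$$0<d_{n+1}\le\delta d_n^2/\beta\qquad\text{whenever } 0\le s_n<s_{n+1}\le\rho. \tag{2.3}$$

We claim that for all $n\ge1$,

$$0<d_n\le\beta\qquad\text{and}\qquad d_n\le(1-\delta)(\rho-s_n). \tag{2.4}$$

For $n=1$, use (2.3) with $n=0$, and (2.2). If (2.4) holds up to $n$, then $\rho-s_{n+1}\ge\delta(\rho-s_n)>0$. So (2.3) applies, and

$$0<d_{n+1}\le\delta d_n\le(1-\delta)\,\delta(\rho-s_n)\le(1-\delta)(\rho-s_{n+1}).$$

As $\delta d_n\le\beta$, the claim follows. Thus $s_n<s_{n+1}<\rho$ for every $n$. $\square$

We now prove the main result.

**Theorem 2.3.** *Let $\beta,\gamma_0,\gamma,\rho$ satisfy the hypotheses of Lemma 2.2. Let $F$ be Fréchet-differentiable on an open set containing $\overline U(x_0,\rho)$. Assume (1.3), and assume (1.4) and (1.5) for $0<r\le\rho$. Then the iterates (1.2) exist, lie in $\overline U(x_0,s^\star)$ and converge to a solution $x^\star\in\overline U(x_0,s^\star)$ of (1.1). The estimates (1.7) hold, and $x^\star$ is the only solution in $\overline U(x_0,\rho)$.*

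*Proof.* Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the zeros nor the iterates, so we may assume $F'(x_0)=I$. Write $w_n(t)=(1-\gamma_nt)^{-2}$. Condition (1.5) gives

$$\|F'(x)-I\|\le w_0(t)-1=1-h(t)\qquad\text{for }\|x-x_0\|\le t\le\rho. \tag{2.5}$$

We show by induction that $x_n$ exists and satisfies

$$\|x_n-x_0\|\le s_n,\qquad \|F(x_n)\|\le h(s_n)\,d_n. \tag{2.6}$$

For $n=0$ this is (1.3). Assume (2.6) for some $n\ge0$. By (2.5) and Lemma 2.1, $F'(x_n)$ has an inverse of norm at most $1/h(s_n)$. Hence $x_{n+1}$ exists, and $x_{n+1}=x_n+d_nv$ with $\|v\|\le1$. Put

$$z(t)=x_n+(t-s_n)v,\qquad s_n\le t\le s_{n+1}.$$

Then $\|z(t)-x_0\|\le t$, and in particular $\|x_{n+1}-x_0\|\le s_{n+1}$. Moreover,

$$\|F'(z(t))-F'(x_n)\|\le w_n(t)-w_n(s_n). \tag{2.7}$$

For $n=0$ this is (2.5). For $n\ge1$, take a partition $s_n=u_0<\dots<u_m=t$ and apply (1.4) with $r=u_j$ to each pair $z(u_{j-1}),z(u_j)$. This bounds the left side of (2.7) by the Riemann sum $\sum_j w_n'(u_j)(u_j-u_{j-1})$, which tends to the right side as the mesh tends to zero.

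By (1.4), $F'$ is continuous along the segment. Since $F(x_n)=-d_nF'(x_n)v$, it follows from (2.7) and (1.6) that

$$
\begin{aligned}
\|F(x_{n+1})\|&=\Big\|\int_{s_n}^{s_{n+1}}\big(F'(z(t))-F'(x_n)\big)v\,dt\Big\|
\le\int_{s_n}^{s_{n+1}}\big(w_n(t)-w_n(s_n)\big)\,dt\\
&=\frac{d_n}{(1-\gamma_ns_{n+1})(1-\gamma_ns_n)}-\frac{d_n}{(1-\gamma_ns_n)^2}
=h(s_{n+1})\,d_{n+1}.
\end{aligned}
$$

This completes the induction.

We have also shown that $\|x_{n+1}-x_n\|\le d_n$, so $\|x_k-x_n\|\le s_k-s_n$ for $k\ge n$. By Lemma 2.2, $\{x_n\}$ is a Cauchy sequence, and its limit $x^\star$ satisfies (1.7). By (2.6), $\|F(x_n)\|\le d_n\to0$, so $F(x^\star)=0$.

Finally, by (2.5) and the mean value inequality, the map $x\mapsto x-F(x)$ is Lipschitz on $\overline U(x_0,\rho)$ with constant $1-h(\rho)<1$. It therefore has at most one fixed point there, so $F$ has at most one zero there. $\square$

*Proof of Theorem 1.1.* Since $0.25331131<1-1/\sqrt2$, hypothesis (d) gives $\beta<\rho<\bar r$. For any $\rho$ in this range, (2.1) and $s_2=\beta+d_1$ give

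$$\frac{\Psi(\rho)}{(1-\gamma_0\rho)^2\,h(\rho)\,(1-\gamma\rho)^3}=d_1-(1-\delta)(\rho-\beta). \tag{2.8}$$

So $\Psi(\rho)=0$ is the case of equality in (2.2). Hypotheses (a)–(c) supply the remaining assumptions of Theorem 2.3. $\square$

**Remark 2.4.** (a) Lemma 2.2 and both theorems remain true when $\gamma_0>\gamma$. The ordering was used only in the case $n=0$ of (2.3), to obtain $d_1\le\beta$, and this inequality also follows from (2.2). Indeed, if $d_1>\beta$, then (2.2) gives $2\beta<\rho<r_0<1/(3\gamma_0)$. Hence $\gamma_0\beta<1/6$ and $h(\beta)>14/25$, so $d_1/\beta<\frac15\cdot\frac{25}{14}<1$, a contradiction.

(b) When $\gamma_0\le\gamma$, iterating (2.3) gives the explicit bound

$$\|x_{n+1}-x_n\|\le d_n\le\beta\,\delta^{2^n-1},\qquad n\ge0.$$

**Remark 2.5.** The table compares the two proofs. Numbers in the middle column refer to [4].

| Task | Proof in [4] | Present proof |
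|---|---|---|
| Choosing $\rho$ | Numerical solution of a quartic inequality, sign analysis of $\Psi$, intermediate value theorem | Any $\rho\in(\beta,\bar r)$ satisfying (2.2) |
| Bounding $s_n$ | Induction with geometric bounds and their partial sums | The invariant (2.4), with no summation |
| Variation of $F'$ | Lemmas 2.3–2.5, two of them quoted without proof | (2.5) and one Riemann sum |
| Residual | Double integral in the norms $\lVert x_k-x_0\rVert$ and $\lVert x_{k+1}-x_k\rVert$, then passage to their majorants | One integral, already in the majorant variable |
| First step | Separate residual and step computations | The case $n=0$ of the same integral |
| Location of iterates | Additional induction on nested balls | Contained in (2.6) |
| Uniqueness | Inversion of an averaged derivative | Mean value inequality |

## 3. Numerical examples

The first example shows that (2.2) can be verified without finding a zero of $\Psi$.

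**Example 3.1.** Take $\beta=0.1$, $\gamma_0=1.15$ and $\gamma=1.3$, the parameters of [4, Example 3.1], and try $\rho=0.13<\bar r$. Then $h(\rho)>0.617$ and $(1-\gamma\rho)^3>0.573$, so $\delta<0.37$. Since $h(\beta)>0.723$,

$$d_1<0.018<0.63\cdot0.03<(1-\delta)(\rho-\beta).$$

These parameters fit $F(x)=x^3-0.7$ on $\mathbb R$ with $x_0=1$. Indeed, $F(1)/F'(1)=0.1$, and on $[0.87,1.13]$ the function $F'(x)/F'(1)=x^2$ has Lipschitz constant $2.26$. The coefficients in (1.4) and (1.5) are at least $2.6$ and $2.3$, respectively. By Theorem 2.3 and Remark 2.4(b), Newton's method converges to $\sqrt[3]{0.7}$, with $|x_{n+1}-x_n|\le0.1\cdot0.37^{\,2^n-1}$.

The second example shows why $\{s_n\}$ cannot in general be bounded by a zero of Wang's function $\varphi$.

**Example 3.2.** Take $\beta=0.2$, $\gamma_0=0.1$, $\gamma=1$ and $\rho=0.21$. Then $h>0.95$ on $[0,\rho]$, which gives $\delta<1/2$ and

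$$d_1<0.005<(1-\delta)(\rho-\beta).$$

So (2.2) holds. Hypothesis (d) of Theorem 1.1 holds too: $\Psi(\beta)>0>\Psi(0.21)$, and by (2.8) every zero of $\Psi$ between these points exceeds $s_2$. On the other hand, $(1-t)\varphi(t)=2t^2-1.2t+0.2$ has no real zero.

**Conclusions.** Under conditions (1.3)–(1.5) and the criterion (2.2), two short inductions give the convergence of Newton's method with the error bounds of Argyros and Khattri. Their theorem follows from the case in which (2.2) is an equality.
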